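# OPTIMAL ROUND COMPLEXITY OF VERTICAL MINIMAX LEARNING WITH LOCAL UPDATES AND BIDIRECTIONAL ERROR FEEDBACK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In vertical minimax learning, clients own different blocks of one saddle problem and see each other only through compressed messages. With condition number $\kappa$ and compressor contraction $\omega$, the existing round bounds for bidirectional error feedback scale as $\kappa^2\omega^{-2}$ for strongly-convex–strongly-concave (SC–SC) problems. For nonconvex–strongly-concave (NC–SC) problems they scale as $\kappa\omega^{-2}$ or $\kappa^2\omega^{-2}$, depending on who owns the maximizer. We reduce these factors to $\kappa\omega^{-1}$ in SC–SC and $\sqrt\kappa\,\omega^{-1}$ in NC–SC. We refine the bounds in terms of the coupling between parties, so that local updates reduce the order of the round complexity when the coupling is weak. Lower bounds for zero-respecting protocols match the leading terms up to universal constants. The one exception is a logarithmic factor for NC–SC problems with both client-held maximizers and nonlinear messages. The main tool is a nearly unbiased estimator of the proximal map that costs $O(1/\omega)$ compressed rounds.

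## 1 INTRODUCTION

In vertical federated learning (VFL), each client holds some of the features and the corresponding block of the model. Fairness constraints and adversarial training lead to problems of the form

$$\min_{x=(x_1,\dots,x_K)}\ \max_{y\in\mathcal Y}F(x,y).\tag{1}$$

**Two settings.** We work in the model of Anonymous (2026). In the *global-y* setting the server owns $y$. In the *local-y* setting $\mathcal Y=\prod_i\mathcal Y_i$, and client $i$ owns both $x_i$ and $y_i$.

**Local updates and compressed communication.** Theorem 2 of Anonymous (2026) gives the bounds in the second column of Table 1. Compression by a factor $1/\omega$ costs a factor $\omega^{-2}$ in rounds there, so the guarantee on total traffic is worse than without compression. Extra local steps do not improve the orders. The accompanying tightness examples concern only two fixed-step methods. This leaves a basic question: *How many compressed rounds does (1) require when the parties may compute freely between rounds?*

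**Table 1: Leading terms of the number of rounds.**

| Setting | Anonymous (2026) | Theorem 1, $\delta=L$ | Theorems 1 and 2, $\mu\le\delta\le L$ |
|---|---|---|---|
| SC–SC, both settings | $\widetilde O(\kappa^2\omega^{-2}\log\frac1\epsilon)$ | $O(\kappa\omega^{-1}\log\frac1\epsilon)$ | $\Theta(\chi\omega^{-1}\log\frac1\epsilon)$ |
| NC–SC, global-y | $O\big(\frac{L\kappa\Delta_\Phi}{\omega^2\epsilon}\big)$ | $O\big(\frac{L\sqrt\kappa\Delta_\Phi}{\omega\epsilon}\big)$ | $\Theta\big(\frac{\delta\min\lbrace\chi,\sqrt\kappa\rbrace\Delta_\Phi}{\omega\epsilon}\big)$ |
| NC–SC, local-y† | $O\big(\frac{L\kappa^2\mathcal W_0}{\omega^2\epsilon}\big)$ | $O\big(\frac{L\sqrt\kappa\Delta_\Phi}{\omega\epsilon}\big)$ | $\Theta\big(\frac{L\sqrt\chi\Delta_\Phi}{\omega\epsilon}\big)$ |

Note: $\delta$ is the coupling constant of Assumption 3, $\chi=1+\delta/\mu$, and $\mathcal W_0\ge\Delta_\Phi$ are initial gaps. Lower bounds are for zero-respecting protocols. †Our upper bounds in this row carry an extra $\log(2\chi)$ if the message map is not affine.

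**Our approach and contributions.** Compression errors pass through two nonlinear maps, the server's message map and the client's gradient reconstruction. Even unbiased compressors would therefore give biased directions. We remove the bias at the end of this pipeline. Local updates with error feedback converge geometrically on a regularized problem, and a random telescoping sum of their iterates estimates its solution almost without bias.

- **Faster methods.** We improve all four cases of the earlier theorem in both $\kappa$ and $\omega$. The initial dual gap enters only through an additive logarithm.
- **A gain from local updates.** In SC–SC, the smoothness $L$ remains only inside a logarithm. In weakly coupled global-y NC–SC problems, it leaves the leading term entirely.
- **Matching lower bounds.** These also separate the two settings. At $\delta=\mu$, local-y NC–SC problems need order $\kappa$ times as many rounds as global-y problems.

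## 2 RELATED WORK

**Block-partitioned minimax problems.** Zindari et al. (2025) show that local steps help in weakly coupled games. Luo et al. (2026) obtain optimal convex–concave round bounds that depend only on the cross-coupling. Both use exact messages, and at $\omega=1$ our SC–SC rate is a strongly monotone counterpart of the latter result. Beznosikov et al. (2026) treat biased compression for a Lagrangian formulation of VFL, with occasional uncompressed rounds. Balani et al. (2026) study compressed local methods for multiplayer games.

**Centralized minimax complexity.** The orders $\kappa$ in SC–SC and $\sqrt\kappa$ in NC–SC are known for centralized methods (Lin et al., 2020b; Zhang et al., 2021; Li et al., 2021; Zhang et al., 2022). Our NC–SC outer loop uses a potential of the smoothed-GDA type (Yang et al., 2022). Wu et al. (2026) combine multilevel estimation, dual acceleration and a final refinement for stochastic centralized problems, up to polylogarithmic factors. Our NC–SC method has a similar architecture. Its analysis must also control the motion of the compression trackers.

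**Error feedback and debiasing.** Our trackers are those of EF21 (Richtárik et al., 2021). Repeated compression of a residual comes from Huang et al. (2022), as does the use of a random compressor to slow a zero chain. Randomized telescoping (Rhee & Glynn, 2015) has been applied to proximal points by Asi et al. (2021) and Carmon et al. (2022), to resolvents by Alacaoglu et al. (2024), and to individual compressors by Zukerman et al. (2025). We apply it to the whole loop of local steps, uplink and downlink. Our hard instances adapt the chains of Carmon et al. (2020), Li et al. (2021), Zhang et al. (2021) and Zhang et al. (2022) to a prescribed coupling strength.

## 3 MINIMAX VFL WITH COMPRESSED BLOCK COMMUNICATION

**Problem classes.** Write $z=(x,y)$ and $\mathcal T=(\nabla_xF,-\nabla_yF)$. Let $\Pi$ project the dual variables onto $\mathcal Y$ and leave the primal variables unchanged. The client-owned part of $z$ is denoted $z_u$ or $u$. It is $x$ in global-y and $z$ in local-y. Put $\Phi(x)=\max_{y\in\mathcal Y}F(x,y)$.

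**Assumption 1 (Regularity).** $\mathcal Y$ is nonempty, closed and convex. The gradient $\nabla F$ is $L$-Lipschitz, and each $F(x,\cdot)$ is $\mu$-strongly concave. In SC–SC each $F(\cdot,y)$ is $\mu$-strongly convex. In NC–SC, $\Phi^\star=\inf\Phi>-\infty$.

**Convergence criteria.** In SC–SC we use $\mathrm{Gap}(x,y)=\Phi(x)-\min_{x'}F(x',y)$, and in NC–SC we use $\|\nabla\Phi(x)\|^2$. For a feasible starting point $z^0$, set

$$\kappa=L/\mu,\qquad \Delta_\Phi=\Phi(x^0)-\Phi^\star,\qquad \mathcal W_0=\Delta_\Phi+\Phi(x^0)-F(z^0).$$

**Local directions and sampling.** The server keeps a tracker $\hat u$ of the client variables and forms the messages $M(\hat u)=(M_i(\hat u))_i$. Client $i$ keeps a tracker $\hat m_i$ of its message. Both endpoints hold each tracker, and initially $\hat u=u^0$ and $\hat m=M(u^0)$.

Client $i$ evaluates a signed direction $R_i(v_i;\hat m_i)$ at any local block $v_i$. We write $R(v;\hat m)$ for the stacked direction. In global-y, $R$ also depends on a dual point, which the server broadcasts exactly, as in Anonymous (2026). A *round* allows this broadcast and one compressed message in each direction per client.

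**Assumption 2 (Stochastic directions).** A fresh batch of size $B$ returns $\widetilde R=R+\xi$ at the queried point, with $\mathbb E[\|\xi\|^2\mid\text{past}]\le\sigma^2/B$.

**Assumption 3 (Messages and compression).** There are $\delta\in(0,L]$ and $\omega\in(0,1]$ such that the following hold.

1. $M$ is nonexpansive. At feasible points, $R(z;M(z))=\mathcal T(z)$ in local-y and $R(x;M(x),y)=\nabla_xF(x,y)$ in global-y.
2. The stacked map $R$ is $\delta$-Lipschitz in the message. In global-y, $\nabla_xF$ is $\delta$-Lipschitz in $y$ and $\nabla_yF$ is $\delta$-Lipschitz in $x$.
3. Conditionally on the past, each compressor call satisfies $\mathbb E\|\mathcal C(v)-v\|^2\le(1-\omega)\|v\|^2$.

We take $M$ to be defined on the whole space, which loses nothing by Kirszbraun's extension theorem. The conditions of Anonymous (2026) give Assumption 3 with $\delta=L$. That paper imposes its variance bound at the start of a round and reuses the batch. We resample and impose the bound at each local query. The distinction disappears for exact gradients.

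## 4 DEBIASED BIDIRECTIONAL ERROR FEEDBACK

**Bidirectional tracking.** The routine Exchange$(u)$ first performs $\lceil12/\omega\rceil$ uplink updates and then as many downlink updates:

$$\hat u_i\leftarrow\hat u_i+\mathcal C_i^{\rm up}(u_i-\hat u_i),\qquad \hat m_i\leftarrow\hat m_i+\mathcal C_i^{\rm down}(M_i(\hat u)-\hat m_i).$$

**The proximal problem.** For an anchor $\zeta=(c,s)$, not necessarily feasible, let $J(\zeta)=(J_x,J_y)$ be the saddle point of

$$H(c,s)=\min_x\max_{y\in\mathcal Y}\Big\{F(x,y)+\frac a2\|x-c\|^2-\frac b2\|y-s\|^2\Big\}.\tag{2}$$

The weights are as follows.

| Case | $a$ | $b$ |
|---|---|---|
| SC–SC | $\mu+300\delta$ | $\mu+300\delta$ |
| NC–SC, global-y | $301L$ | $\mu+300\delta^2/L$ |
| NC–SC, local-y | $301L$ | $\mu+300\delta$ |

Let $\Lambda$ multiply primal coordinates by $a$ and dual coordinates by $b$. Put $w=a$ in global-y and $w=b$ in local-y, and set $\eta=\frac12(1+L/w)^{-2}$ and $Q=\lceil48/\eta\rceil$. The clients keep a feasible working point $p$, initially $u^0$. The state $(p,\hat u,\hat m)$ persists between calls.

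**Algorithm 1: Sweep$(\zeta)$.**

1. In global-y, the server maximizes $F(\hat u,y)-\frac b2\|y-s\|^2$ over $\mathcal Y$ to value accuracy $\varepsilon_{\rm in}$ and broadcasts the result $\tilde y$.
2. With the messages frozen, the clients repeat $Q$ times: $p\leftarrow\Pi\big(p-\eta[\Lambda^{-1}\widetilde R(p)+p-\zeta_u]\big)$.
3. Run Exchange$(p)$. Return $Z=(p,\tilde y)$ in global-y and $Z=p$ in local-y.

**Algorithm 2: Prox$_\ell(\zeta)$.**

1. Put $\bar G=\lceil\log_4\kappa\rceil$. From an independent shared seed, draw $G\in\{0,\dots,\bar G\}$ with $\Pr(G\ge j)=2^{-j}$ for $j\le\bar G$.
2. Run Sweep$(\zeta)$ a total of $\ell+G$ times, obtaining $Z_1,\dots,Z_{\ell+G}$.
3. Return $\hat J=Z_\ell+\sum_{j=1}^G2^j(Z_{\ell+j}-Z_{\ell+j-1})$.

Each block of $\hat J$ is formed by its owner without communication. The same holds for the linear combinations below.

**Algorithm 3 (SC–SC).** Set $\zeta_0=z^0$ and $\zeta_{k+1}=\mathrm{Prox}_5(\zeta_k)$ for $k<N$. Put $\bar z=\Pi\zeta_N$ and return $\Pi(\bar z-g/L)$. Here $g=\widetilde R(\bar z;\hat m)$ in local-y, and $g=(\widetilde R(\bar x;\hat m,\bar y),-\nabla_yF(\hat u,\bar y))$ in global-y.

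**Algorithm 4 (NC–SC).** Put $\tau=\sqrt{\mu/(8b)}$. An *epoch* at $(c,s)$ starts from $r_0=v_0=s$, performs $n=\lceil20/\tau\rceil$ steps

$$\begin{aligned}s_k&=\frac{r_k+\tau v_k}{1+\tau},& g_k&=b\big(s_k-[\mathrm{Prox}_\ell(c,s_k)]_y\big),\\ r_{k+1}&=s_k-\frac{g_k}b,& v_{k+1}&=(1-\tau)v_k+\tau s_k-\frac{2\tau}\mu g_k,\end{aligned}\tag{3}$$

and sets $s\leftarrow r_n$. Starting from $(c,s)=z^0$:

1. Run $n_0$ epochs.
2. Draw $\hat t$ uniformly from $\{0,\dots,N-1\}$. Repeat $\hat t$ times: set $c\leftarrow p_x$ and run one epoch.
3. Run $\lceil\log(2\kappa)\rceil$ more epochs and return $p_x$.

Appendix A.4 specifies $\ell,n_0,N$, and a prediction step used in local-y when $M$ is affine. For global-y with $\delta\le\sqrt{L\mu}$ we use plain local descent instead (Appendix A.5).

**Theorem 1 (Communication complexity).** *Let Assumptions 1–3 hold and put $\chi=1+\delta/\mu$. For a small universal $c_0>0$, choose the batch size and inner tolerance so that*

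$$\varepsilon_{\rm in}+\frac{\sigma^2}{\mu B}\le\begin{cases}c_0\,\epsilon/\kappa^3&\text{in SC–SC},\\ c_0\,\epsilon/(L\kappa^{7/2})&\text{in NC–SC}.\end{cases}\tag{4}$$

*In SC–SC let $\epsilon\le\mathrm{Gap}(z^0)$. In NC–SC let $\Delta_\Phi>0$ and $I_0=\log(2\kappa\mathcal W_0/\Delta_\Phi)$. The following bounds on the number $T$ of rounds hold deterministically, with universal constants.*

*(i)–(ii) **SC–SC, global-y and local-y.** One attains $\mathbb E\,\mathrm{Gap}(z^{\rm out})\le\epsilon$ with*

$$T=O\Big(\frac\chi\omega\log\frac{2\kappa\,\mathrm{Gap}(z^0)}\epsilon\Big).$$

*(iii) **NC–SC, global-y.** One attains $\mathbb E\|\nabla\Phi(x^{\rm out})\|^2\le\epsilon$ with*

$$T=O\Big(\frac{\delta\min\{\chi,\sqrt\kappa\}\Delta_\Phi}{\omega\epsilon}+\frac{\sqrt\chi\,I_0}\omega\Big).$$

*(iv) **NC–SC, local-y.** If $M$ is affine, one attains $\mathbb E\|\nabla\Phi(x^{\rm out})\|^2\le\epsilon$ with*

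$$T=O\Big(\frac{L\sqrt\chi\,\Delta_\Phi}{\omega\epsilon}+\frac{\sqrt\chi\,I_0}\omega\Big).$$

*For general $M$, this last bound is multiplied by $\log(2\chi)$.*

**Remark 1 (Local steps and traffic).** For $\delta=L$, a sweep uses $O(1)$ local steps. For $\delta\ll L$, additional local steps take the place of communication. With Top-$k$ in dimension $d$ we have $\omega=k/d$. The bound on the number of transmitted coordinates then has the same order as the uncompressed bound, whereas an $\omega^{-2}$ rate loses a factor $d/k$.

**Remark 2 (Batch sizes).** Condition (4) asks for $B$ proportional to $\sigma^2/\epsilon$, as in Anonymous (2026), but with larger powers of $\kappa$. We make no claim of optimal sample complexity.

## 5 LOWER BOUNDS

Our hard instances have exact gradients, and their messages are plain copies of coordinates. Each party may query the partial gradient with respect to its own variables. A party *knows* a coordinate once that coordinate has been nonzero in one of its oracle answers or received vectors.

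A protocol is *zero-respecting* if it starts at the origin and every query point, transmitted vector and output block is supported on coordinates known to the party that forms it. Randomization and unlimited local computation are allowed. On these instances, the class contains our methods and those of Anonymous (2026).

**Theorem 2 (Lower bounds).** *Let $\kappa\ge2$, $\mu\le\delta\le L$, $\omega\in(0,1]$ and $\Delta>0$. Suppose that a zero-respecting protocol reaches expected accuracy $\epsilon$ within $T$ rounds on all instances satisfying Assumptions 1–3 with $\sigma=0$ and linear $M$, where $\mathrm{Gap}(0)\le\Delta$ in SC–SC and $\mathcal W_0=\Delta_\Phi\le\Delta$ in NC–SC. Then, for a universal $c_0>0$:*

*(i)–(ii) **SC–SC, both settings.** If $\epsilon\le c_0\kappa^{-4}\Delta$, then $T=\Omega(\chi\omega^{-1}\log(\kappa\Delta/\epsilon))$.*

*(iii) **NC–SC, global-y.** If $\epsilon\le c_0\mu\Delta$, then $T=\Omega(\delta\min\{\chi,\sqrt\kappa\}\Delta/(\omega\epsilon))$.*

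*(iv) **NC–SC, local-y.** If $\epsilon\le c_0\mu\Delta$, then $T=\Omega(L\sqrt\chi\,\Delta/(\omega\epsilon))$.*

*These bounds hold even with an exact downlink and at most two clients.*

## 6 CONCLUSION

Among zero-respecting protocols, the worst-case price of bidirectional contractive compression in vertical minimax learning is a factor of order $1/\omega$. The remaining complexity depends on the coupling between parties and on who owns the maximizer. We leave open whether the factor $\log(2\chi)$ is needed for nonlinear messages in case (iv). Our lower bounds do not cover $\delta<\mu$ or protocols outside the zero-respecting class.

## A COMPLETE PROOFS AND TECHNICAL DETAILS

### A.1 Notation and standard facts

Throughout, $C$ denotes a universal constant and $h=1/300$. We write $\mathrm{rms}(X)=(\mathbb EX^2)^{1/2}$, which obeys the triangle inequality. Expectations in one-step estimates are conditional on the past. The weights satisfy

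$$\mu\le b\le a\le301L,\qquad\delta\le hw,\qquad\delta\le h\sqrt{ab}.\tag{5}$$

Define $|z|^2=a\|x\|^2+b\|y\|^2$ and $|x|^2=a\|x\|^2$. On client variables, $\sqrt w\|u\|\le|u|$ and $|\Lambda^{-1}u|\le\|u\|/\sqrt w$.

The field $\mathcal T$ is $\mu$-strongly monotone in SC–SC. In NC–SC, $F+\frac L2\|x\|^2$ is convex–concave. In both cases $\langle\mathcal T(z)-\mathcal T(z'),z-z'\rangle\ge-\frac12|z-z'|^2$. Let $\mathcal N$ be the normal cone of the feasible set. The optimality condition $\Lambda(\zeta-J)\in(\mathcal T+\mathcal N)(J)$ then gives

$$|J(\zeta)-J(\zeta')|\le2|\zeta-\zeta'|.\tag{6}$$

Let $y^\star(x)$ be the maximizer of $F(x,\cdot)$. We use the standard facts that $\nabla\Phi(x)=\nabla_xF(x,y^\star(x))$ and that $\Phi$ is $L_\Phi$-smooth with $L_\Phi=2\kappa L$ (Lin et al., 2020a). In particular, $\|\nabla\Phi(x^0)\|^2\le4\kappa L\Delta_\Phi$.

The errors of the current state relative to a target $u$ are

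$$D(u)=\|\hat u-u\|+\|\hat m-M(u)\|,\qquad E(u)=|p-u|+\sqrt w\,D(u).$$

Since $M$ is nonexpansive,

$$D(u')\le D(u)+2\|u-u'\|,\qquad E(u')\le E(u)+3|u-u'|.\tag{7}$$

A superscript $+$ refers to the state after the operation under discussion. Finally, put $\nu=\sqrt{2\varepsilon_{\rm in}}+\sigma/\sqrt{\mu B}$.

### A.2 Common technical tools

**Lemma 1 (One exchange).** *After Exchange$(u)$, $\mathrm{rms}(D^+(u))\le3hD(u)$.*

*Proof.* Each phase multiplies the root mean square of its residual by at most $(1-\omega)^{6/\omega}\le e^{-6}\le h$. Hence $\mathrm{rms}\|\hat u^+-u\|\le h\|\hat u-u\|$, and

$$\mathrm{rms}\|\hat m^+-M(\hat u^+)\|\le h\|\hat m-M(u)\|+h^2\|\hat u-u\|.$$

Now use $D^+(u)\le2\|\hat u^+-u\|+\|\hat m^+-M(\hat u^+)\|$. □

**Lemma 2 (One sweep).** *Let $J=J(\zeta)$ and $E=E(J_u)$. After Sweep$(\zeta)$, both $\mathrm{rms}(E^+(J_u))$ and $\mathrm{rms}|Z-J|$ are at most $E/4+32\nu$.*

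*Proof.* In global-y, the server's objective is $b$-strongly concave, and its gradient is $\delta$-Lipschitz in $\hat u$. Its maximizer is therefore $(\delta/b)$-Lipschitz in $\hat u$, and equals $J_y$ when $\hat u=J_x$. With (5), this gives

$$\sqrt b\,\|\tilde y-J_y\|\le h\sqrt w\,\|\hat u-J_u\|+\sqrt{2\varepsilon_{\rm in}}.\tag{8}$$

Define $A(v)=\Lambda^{-1}\mathcal T(v)+v-\zeta$ in local-y, and $A(v)=a^{-1}\nabla_xF(v,J_y)+v-c$ in global-y. In the inner product of $|\cdot|$, the map $A$ is $\frac12$-strongly monotone and $(1+L/w)$-Lipschitz, and $\Pi$ is nonexpansive. Thus $v\mapsto\Pi(v-\eta A(v))$ fixes $J_u$ and contracts by $\sqrt{1-\eta/2}\le1-\eta/4$.

The actual step at $v$ replaces $A(v)$ by $A(v)+\Lambda^{-1}e$. Comparing $\hat m$ with $M(v)$ in Assumption 3 gives

$$\|e\|\le\delta\|\hat m-M(J_u)\|+\delta\|v-J_u\|+\delta\|\tilde y-J_y\|+\|\xi\|,$$

where the third term is absent in local-y. By (5) and (8),

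$$|\Lambda^{-1}e|\le hE+h|v-J_u|+\sqrt{2\varepsilon_{\rm in}}+\|\xi\|/\sqrt\mu.$$

Let $d_q=\mathrm{rms}|p-J_u|$ after $q$ local steps. Then $d_0\le E$ and $d_{q+1}\le(1-\eta/8)d_q+\eta(hE+\nu)$. Since $Q\eta\ge48$, we get $d_Q\le9hE+8\nu$.

By (7), $E^+(J_u)\le3|p^+-J_u|+\sqrt wD^+(p^+)$. Lemma 1 and (7) now yield

$$\mathrm{rms}(E^+(J_u))\le3d_Q+3h(E+2d_Q)\le39hE+32\nu.$$

Also $\mathrm{rms}|Z-J|\le d_Q+hE+\nu$ by (8). Both bounds are at most $E/4+32\nu$. □

**Lemma 3 (Debiased proximal map).** *Let $\ell\ge1$, $\theta=36\cdot16^{-\ell}$ and $\mathfrak n=C\kappa\nu^2$. The output and final state of Prox$_\ell(\zeta)$ satisfy*

$$\mathcal E:=\mathbb E|\hat J-J|^2+\kappa|\mathbb E\hat J-J|^2+\mathbb E\,E^+(J_u)^2\le\theta E(J_u)^2+\mathfrak n.\tag{9}$$

*Moreover, the levels of $N$ calls satisfy $\Pr(\sum G>5N)\le e^{-N}$.*

*Proof.* Consider $\ell+\bar G$ consecutive sweeps, generated independently of $G$. By Lemma 2, the state error and output error after $j\ge1$ sweeps have root mean square at most $e_j=4^{-j}E+43\nu$. This gives $\mathrm{rms}(E^+)\le e_\ell$. The sum defining $\hat J$ telescopes in expectation to $\mathbb EZ_{\ell+\bar G}$, so $|\mathbb E\hat J-J|\le e_{\ell+\bar G}$. Finally,

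$$\mathrm{rms}|\hat J-J|\le e_\ell+\sum_{j=1}^{\bar G}2^{j/2}(e_{\ell+j}+e_{\ell+j-1})\le4\cdot4^{-\ell}E+C2^{\bar G/2}\nu,$$

because $5\sum_{j\ge1}(\sqrt2/4)^j<3$. Square the three bounds and use $\kappa\le4^{\bar G}\le4\kappa$ to obtain (9).

For the last claim, $\mathbb E(3/2)^G\le2$. Markov's inequality bounds the probability by $(2(2/3)^5)^N\le e^{-N}$. □

### A.3 SC–SC analysis

*Proof of Theorem 1(i)–(ii).* Let $z^\star$ be the saddle point. In this proof put $\tau=\mu/a\in[1/(301\kappa),1]$ and $J_k=J(\zeta_k)$. Strong monotonicity gives $\langle\zeta_k-J_k,J_k-z^\star\rangle\ge\tau\|J_k-z^\star\|^2$. Hence

$$(1+2\tau)|J_k-z^\star|^2\le|\zeta_k-z^\star|^2-|\zeta_k-J_k|^2.$$

Let $\mathcal E_k$ be the quantity (9) for call $k$. Expand the square around $J_k$ and apply Young's inequality to the bias:

$$\begin{aligned}\mathbb E|\zeta_{k+1}-z^\star|^2&\le(1+\tau)|J_k-z^\star|^2+\tau^{-1}|\mathbb E\hat J-J_k|^2+\mathbb E|\hat J-J_k|^2\\&\le(1-\tau/3)|\zeta_k-z^\star|^2-\tfrac23|\zeta_k-J_k|^2+301\mathcal E_k.\end{aligned}$$

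Let $\tilde E_k=E((\zeta_k)_u)$ be the state error before call $k$, so that $\tilde E_0=0$. By (7), (9) and Cauchy–Schwarz,

$$\mathbb E\tilde E_{k+1}^2\le10\mathcal E_k,\qquad\mathcal E_k\le10\theta\big(\tilde E_k^2+|\zeta_k-J_k|^2\big)+\mathfrak n.$$

For $\ell=5$ we have $3110\theta\le2/3$. Therefore $V_k=|\zeta_k-z^\star|^2+\tilde E_k^2$ satisfies $\mathbb EV_{k+1}\le(1-\tau/3)V_k+311\mathfrak n$. Unrolling gives

$$\mathbb EV_N\le e^{-\tau N/3}a\|z^0-z^\star\|^2+933\,\mathfrak n/\tau.\tag{10}$$

*Conversion to the gap.* Write the final direction as $g=\mathcal T(\bar z)+e$. Both $\|\bar z-z^\star\|$ and $\|\bar z-\zeta_N\|$ are at most $\sqrt{V_N/a}$. By Assumption 3 and (7),

$$\|e\|\le\delta D(\bar z_u)+\|\xi\|\le3L\sqrt{V_N/a}+\|\xi\|.$$

Since $z^\star=\Pi(z^\star-\mathcal T(z^\star)/L)$, we have $\|z^{\rm out}-\bar z\|\le3\|\bar z-z^\star\|+\|e\|/L$. The vector

$$v=L(\bar z-z^{\rm out})+\mathcal T(z^{\rm out})-\mathcal T(\bar z)-e$$

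belongs to $(\mathcal T+\mathcal N)(z^{\rm out})$ and satisfies $\|v\|\le6L\|\bar z-z^\star\|+3\|e\|$. Strong convexity and concavity give $\mathrm{Gap}(z^{\rm out})\le\|v\|^2/(2\mu)$ and $\mathrm{Gap}(z^0)\ge\frac\mu2\|z^0-z^\star\|^2$. With (10),

$$\mathbb E\,\mathrm{Gap}(z^{\rm out})\le C\kappa^2\big(e^{-\tau N/3}\mathrm{Gap}(z^0)+\mathfrak n\big).$$

By (4), this is at most $\epsilon/2$ for $N=\lceil(3/\tau)\log(C'\kappa^2\mathrm{Gap}(z^0)/\epsilon)\rceil$, with $C'$ a large universal constant.

*Deterministic budget.* Draw all levels in advance, and return $z^0$ if their sum exceeds $5N$. By Lemma 3, this adds at most $e^{-N}\mathrm{Gap}(z^0)\le\epsilon/2$ to the expected gap. Otherwise there are at most $10N$ sweeps, each costing $O(1/\omega)$ rounds. Since $1/\tau\le300\chi$, the claim follows. □

### A.4 NC–SC analysis

#### A.4.1 Envelope facts

Define

$$P(c)=\min_x\Big\{\Phi(x)+\frac a2\|x-c\|^2\Big\},\qquad f_c(s)=P(c)-H(c,s),$$

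and let $x_c$ be the minimizer in $P(c)$. We use two standard properties of the Moreau envelope $t\mapsto\min_v\{g(v)+\frac\lambda2\|v-t\|^2\}$ of a closed proper function $g$.

- If $g+\frac L2\|\cdot\|^2$ is convex and $\lambda\ge2L$, the envelope is $\lambda$-smooth.
- If $g$ is $\mu$-strongly convex, the envelope is $\lambda$-smooth and $\frac{\mu\lambda}{\mu+\lambda}$-strongly convex. It has the same minimizer and minimum as $g$.

In both cases its gradient is $\lambda(t-v(t))$, where $v(t)$ is the minimizing point.

The first property shows that $P$ and $H(\cdot,s)$ are $a$-smooth, with gradients $a(c-x_c)$ and $a(c-J_x)$. Next put $F_c=F+\frac a2\|x-c\|^2$, exchange min and max in (2), and apply the second property to $-\min_xF_c(x,\cdot)$ restricted to $\mathcal Y$. It follows that $f_c$ is $b$-smooth and $\frac\mu2$-strongly convex, with

$$\nabla f_c(s)=b(s-J_y(c,s)).$$

Its minimum is zero, attained at a point $s_c$ with $J(c,s_c)=(x_c,s_c)$.

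**Lemma 4 (Primal motion).** *Let $\beta(s',s)=f_c(s')-f_c(s)-\langle\nabla f_c(s),s'-s\rangle$. Then*

$$|J_x(c,s')-J_x(c,s)|^2\le4\beta(s',s).$$

*In particular, $|J_x(c,s)-x_c|^2\le4f_c(s)$.*

*Proof.* Write $(x,y)=J(c,s)$ and $(x',y')=J(c,s')$. Optimality of $x'$, concavity in $y$ and optimality of $y$ give

$$F_c(x',y')+\frac{a-L}2\|x-x'\|^2\le F_c(x,y')\le F_c(x,y)+b\langle y-s,y'-y\rangle.$$

Concavity of $-\|\cdot\|^2$ gives

$$-\frac b2\|y'-s'\|^2\le-\frac b2\|y-s\|^2-b\langle y-s,(y'-s')-(y-s)\rangle.$$

Adding the two inequalities yields

$$H(c,s')+\frac{a-L}2\|x-x'\|^2\le H(c,s)+b\langle y-s,s'-s\rangle.$$

Since $a-L\ge a/2$, this is the first claim. The second follows from $\beta(s,s_c)=f_c(s)$. □

#### A.4.2 One accelerated epoch

Set $\Gamma=4$ in global-y, $\Gamma=6$ in local-y with affine $M$, and $\Gamma=16b/\mu$ in local-y otherwise. Choose the least $\ell$ with $\theta\Gamma\le10^{-6}$, so that $\ell=O(\log\Gamma)$.

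**Prediction for affine messages.** This step is used only in local-y, when $M$ is affine with linear part $M_0$. Let $\pi_k=(0,s_k-r_k)$ be the momentum. From (3), $\pi_0=0$ and

$$\pi_{k+1}=\frac{1-\tau}{1+\tau}\pi_k-\frac{1-4\tau}{4b(1+\tau)}(0,g_k).\tag{11}$$

The parties keep a second pair of trackers $(\hat\pi,\hat m^\pi)$ for $(\pi_k,M_0\pi_k)$, set to zero at the start of an epoch. Before call $k$, they shift the state:

$$p\leftarrow\Pi(p+\pi_k),\qquad\hat u\leftarrow\hat u+\hat\pi,\qquad\hat m\leftarrow\hat m+\hat m^\pi.$$

After the call, they multiply the second pair by $\frac{1-\tau}{1+\tau}$ and run Exchange$(\pi_{k+1})$ on it, with $M_0$ in place of $M$. This costs one extra exchange per step.

**Proposition 1 (Epoch contraction).** *Let $W=f_c(s)+E(J_u(c,s))^2/300$ and $\mathfrak n'=28\mathfrak n/\tau$. One epoch gives $\mathbb EW^+\le10^{-4}W+\mathfrak n'$.*

*Proof.* Write $f=f_c$, $\nabla_k=\nabla f(s_k)$, $e_k=g_k-\nabla_k$ and $\beta_k=\beta(r_k,s_k)$. Let $\mathcal E_k$ be the quantity (9) for call $k$. Then

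$$\mathbb E\|e_k\|^2+\kappa\|\mathbb Ee_k\|^2\le b\,\mathcal E_k.$$

*Step 1: the accelerated potential.* As in accelerated variance reduction (Allen-Zhu, 2017), we retain a negative Bregman term. Let

$$U_k=f(r_k)+\frac\mu4\|v_k-s_c\|^2,\qquad\bar v=(1-\tau)v_k+\tau s_k.$$

Smoothness of $f$ and the identity $\tau^2/\mu=1/(8b)$ give

$$f(r_{k+1})\le f(s_k)-\frac{\|\nabla_k\|^2}{2b}+\frac{\|e_k\|^2}{2b},$$

$$\frac\mu4\|v_{k+1}-s_c\|^2\le\frac\mu4\|\bar v-s_c\|^2-\tau\langle\nabla_k+e_k,\bar v-s_c\rangle+\frac{\|\nabla_k\|^2+\|e_k\|^2}{4b}.$$

Since $\tau(v_k-s_k)=s_k-r_k$, strong convexity gives

$$\begin{aligned}-\tau\langle\nabla_k,\bar v-s_c\rangle&=\tau\langle\nabla_k,s_c-s_k\rangle+(1-\tau)\langle\nabla_k,r_k-s_k\rangle\\&\le-f(s_k)-\frac{\tau\mu}4\|s_k-s_c\|^2+(1-\tau)(f(r_k)-\beta_k).\end{aligned}$$

The point $\bar v$ is a convex combination of $r_k$ and $v_k$, so $\frac\mu4\|\bar v-s_c\|^2\le U_k$. Young's inequality therefore gives

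$$-\tau\langle\mathbb Ee_k,\bar v-s_c\rangle\le\frac\tau2U_k+\frac{2\tau}\mu\|\mathbb Ee_k\|^2,\qquad\text{where }\frac{2\tau}\mu\le\frac{13\kappa}b.$$

Add these estimates. Using $\|\bar v-s_c\|^2\le(1-\tau)\|v_k-s_c\|^2+\tau\|s_k-s_c\|^2$ and $\tau\le\frac12$, we obtain

$$\mathbb EU_{k+1}\le(1-\tau/2)U_k-\frac{\beta_k}2-\frac{\|\nabla_k\|^2}{4b}+13\mathcal E_k.\tag{12}$$

*Step 2: the error entering a call.* Let $\tilde E_k=E(J_u(c,r_k))$ at the start of step $k$, before any shift. In the affine variant let

$$S_k=\sqrt b\,\big(\|\hat\pi-\pi_k\|+\|\hat m^\pi-M_0\pi_k\|\big),$$

and otherwise let $S_k=0$. We claim that the state passed to Prox satisfies

$$E(J_u(c,s_k))\le\tilde E_k+S_k+3\sqrt{\Gamma\beta_k}.\tag{13}$$

In global-y, this follows from (7) and Lemma 4. In local-y with general $M$, it follows from (6), (7) and $\beta_k\ge\frac\mu4\|r_k-s_k\|^2$.

In the affine variant, the shifted state before projection has error at most $\tilde E_k+S_k$ relative to $J(c,r_k)+\pi_k$. Since $J_y(c,s)=s-\nabla f(s)/b$,

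$$|J(c,r_k)+\pi_k-J(c,s_k)|^2=|J_x(c,r_k)-J_x(c,s_k)|^2+\frac{\|\nabla f(r_k)-\nabla_k\|^2}b\le4\beta_k+2\beta_k.$$

The inequality uses Lemma 4 and the fact that $f$ is convex and $b$-smooth. Projection can only bring $p$ closer to the feasible point $J(c,s_k)$, so (13) follows from (7).

Combining (13) with (9) gives

$$\mathcal E_k\le11\theta(\tilde E_k^2+S_k^2+\Gamma\beta_k)+\mathfrak n.\tag{14}$$

*Step 3: the error leaving a call.* By (6), (7) and $r_{k+1}-s_k=-g_k/b$,

$$\tilde E_{k+1}\le E^+(J_u(c,s_k))+6\|\nabla_k\|/\sqrt b+6|\hat J-J(c,s_k)|.$$

In the affine variant, (7), (11) and Lemma 1 give

$$\mathbb ES_{k+1}^2\le10^{-4}\,\mathbb E\big(S_k+\|g_k\|/(2\sqrt b)\big)^2.$$

In every case, Cauchy–Schwarz yields

$$\mathbb E(\tilde E_{k+1}^2+S_{k+1}^2)\le74\big(\mathcal E_k+\|\nabla_k\|^2/b\big)+S_k^2/4.\tag{15}$$

*Step 4: combination.* Put $V_k=U_k+(\tilde E_k^2+S_k^2)/300$. Since $74/300<1/4$, the bounds (12), (14) and (15) give

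$$\begin{aligned}\mathbb EV_{k+1}&\le(1-\tau/2)U_k-\frac{\beta_k}2+\frac{S_k^2}{1200}+154\theta(\tilde E_k^2+S_k^2+\Gamma\beta_k)+14\mathfrak n\\&\le(1-\tau/2)V_k+14\mathfrak n.\end{aligned}$$

To finish, note that $V_0\le2W$, $W^+\le V_n$ and $2e^{-10}<10^{-4}$. □

#### A.4.3 The outer loop

**Proposition 2.** *Under (4), Algorithm 4 with $n_0=\lceil CI_0\rceil$ and $N=\lceil CL\Delta_\Phi/\epsilon\rceil$ attains $\mathbb E\|\nabla\Phi(x^{\rm out})\|^2\le\epsilon$. It can be run within a deterministic budget of*

$$O\Big(\frac{\log\Gamma}\omega\sqrt{\frac b\mu}\,\Big[\frac{L\Delta_\Phi}\epsilon+I_0\Big]\Big)\text{ rounds}.$$

*Proof. Initialization.* Strong concavity gives

$$\|\nabla_xF(z^0)\|^2\le2\|\nabla\Phi(x^0)\|^2+4\kappa L[\Phi(x^0)-F(z^0)]\le8\kappa L\mathcal W_0.$$

Also $P(x^0)\le\Phi(x^0)$ and $H(z^0)\ge F(z^0)-\|\nabla_xF(z^0)\|^2/a$. Hence $f_{x^0}(y^0)\le2\kappa\mathcal W_0$.

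Since $P$ is $a$-smooth and $P\ge\Phi^\star$, we have $|x^0-x_{x^0}|^2\le2\Delta_\Phi$. Lemma 4 and $\|\nabla f_c\|^2\le2bf_c$ then give

$$|z^0-J(z^0)|^2\le4\Delta_\Phi+10f_{x^0}(y^0).$$

By (7), the initial value of $W$ is at most $C\kappa\mathcal W_0$. By Proposition 1, its value $W_0$ after $n_0$ epochs satisfies $\mathbb EW_0\le\Delta_\Phi+2\mathfrak n'$.

*Descent.* Let $(c_t,W_t)$ be the values after $t$ outer iterations, and put $X_t=|c_t-x_{c_t}|^2$. Lemma 4 and Cauchy–Schwarz give, between epochs,

$$|p_x-x_c|^2\le\big(E(J_u)+2\sqrt{f_c(s)}\big)^2\le304W.\tag{16}$$

For $c_{t+1}=p_x$ and $d=c_{t+1}-c_t$, smoothness of $P$ therefore yields

$$P(c_{t+1})\le P(c_t)-\tfrac12X_t+152W_t,\qquad|d|^2\le2X_t+608W_t.$$

The function $c\mapsto f_c(s)$ is $2a$-smooth with gradient $a(J_x-x_c)$. By Lemma 4, $f_{c_{t+1}}(s)\le3f_{c_t}(s)+\frac32|d|^2$. By (6) and (7), moving the anchor increases $E(J_u)$ by at most $6|d|$. So the value of $W$ just after the move is at most

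$$3W_t+2|d|^2\le4X_t+1219W_t.$$

Proposition 1 now gives

$$\mathbb E[P(c_{t+1})+200W_{t+1}]\le P(c_t)+200W_t-\tfrac13(X_t+W_t)+200\mathfrak n'.$$

Telescoping shows that $\mathbb E(X_{\hat t}+W_{\hat t})\le C(\Delta_\Phi/N+\mathfrak n')$.

*Output.* The final epochs keep $c=c_{\hat t}$ fixed and reduce $\mathbb EW$ to at most $\kappa^{-2}\mathbb EW_{\hat t}+2\mathfrak n'$. Using $\nabla\Phi(x_c)=a(c-x_c)$ and (16),

$$\mathbb E\|\nabla\Phi(p_x)\|^2\le2a\,\mathbb EX_{\hat t}+\frac{608L_\Phi^2}a\mathbb EW\le\frac{CL\Delta_\Phi}N+CL\kappa^2\mathfrak n'.$$

Since $\mathfrak n'\le C\kappa^{3/2}\nu^2$, condition (4) and the choice of $N$ make this at most $\epsilon/2$.

*Deterministic budget.* There are at most $N'=n(n_0+N+\lceil\log2\kappa\rceil)$ calls to Prox. Draw $N'$ levels in advance and return $x^0$ if their sum exceeds $5N'$. This adds at most $4\kappa L\Delta_\Phi e^{-N'}\le4L\Delta_\Phi/N\le\epsilon/2$ to the expected error. Otherwise the method uses $O(\ell N'/\omega)$ rounds. □

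### A.5 Weak coupling and the proof of Theorem 1(iii)–(iv)

**Proposition 3.** *In global-y NC–SC, under (4), accuracy $\epsilon$ is attainable in $O(\omega^{-1}(1+\delta\chi\Delta_\Phi/\epsilon))$ rounds.*

*Proof.* We use EF-FedBCD-Max (Anonymous, 2026) with three changes: a longer effective step, repeated exchanges, and an output drawn from all local iterates. Put

$$\alpha=\frac1{4\delta\chi},\qquad Q=\lceil2\alpha L_\Phi\rceil,\qquad\eta=\frac\alpha Q.$$

In stage $k<N$, the server broadcasts an $\varepsilon_{\rm in}$-accurate maximizer $\tilde y$ of $F(\hat u,\cdot)$. The clients start from $v_0=x^k$ and take $Q$ steps $v_{q+1}=v_q-\eta\widetilde R(v_q;\hat m,\tilde y)$. They then set $x^{k+1}=v_Q$ and run Exchange$(x^{k+1})$.

Let $D_k=D(x^k)$ at the start of the stage, and let $\mathcal P_k=\sum_q\|v_{q+1}-v_q\|^2/\eta$. Then $\|v_q-x^k\|^2\le\alpha\mathcal P_k$. Since $y^\star$ is $(\delta/\mu)$-Lipschitz, the error $e_q=\widetilde R(v_q)-\nabla\Phi(v_q)$ satisfies

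$$\|e_q\|\le\delta\chi(D_k+\|v_q-x^k\|)+\delta\sqrt{2\varepsilon_{\rm in}/\mu}+\|\xi\|.$$

Hence $\mathbb E\|e_q\|^2\le3(\delta\chi)^2\mathbb E(D_k^2+\alpha\mathcal P_k)+CL\mathfrak n$.

Lemma 1 and (7) give $\mathbb ED_{k+1}^2\le\frac12\mathbb E(D_k^2+\alpha\mathcal P_k)$. As $D_0=0$, it follows that $\sum_k\mathbb ED_k^2\le\alpha\sum_k\mathbb E\mathcal P_k$.

Because $\eta L_\Phi\le\frac12$, smoothness gives

$$\Phi(v_{q+1})\le\Phi(v_q)-\frac\eta2\|\nabla\Phi(v_q)\|^2-\frac{\|v_{q+1}-v_q\|^2}{4\eta}+\frac\eta2\|e_q\|^2.$$

Sum over $k$ and $q$. The total coefficient of $\sum_k\mathbb E\mathcal P_k$ is at most $-\frac14+3(\alpha\delta\chi)^2<0$. A uniformly chosen local iterate therefore satisfies

$$\mathbb E\|\nabla\Phi\|^2\le8\delta\chi\Delta_\Phi/N+CL\mathfrak n.$$

Take $N=\lceil16\delta\chi\Delta_\Phi/\epsilon\rceil$. □

*Proof of Theorem 1(iii)–(iv).* In both settings $b/\mu\le300\chi$. Part (iv) is then Proposition 2, with $\Gamma=6$ or $\Gamma=O(\chi)$.

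For (iii), suppose first that $\delta\le\sqrt{L\mu}$. Then $\chi\le2\sqrt\kappa$, and Proposition 3 gives the bound. If $\delta>\sqrt{L\mu}$, then $\sqrt\kappa\le\chi$ and $L\sqrt{b/\mu}=O(\delta\sqrt\kappa)$. Proposition 2 with $\Gamma=4$ gives the bound. □

### A.6 Proof of the lower bounds

Symbols introduced in this subsection are local to it. All instances are unconstrained and have two active parties. One is client 1. The other is the server in global-y and client 2 in local-y. An empty block can be padded with a decoupled coordinate contributing $\pm\frac\mu2t^2$, which stays zero.

In global-y take $M=0$. In local-y take $M(u_1,u_2)=(u_2,u_1)$. In both cases $R$ is the exact signed partial gradient. The two parties interact only through a bilinear term, so Assumption 3(2) holds when that term has norm at most $\delta$.

Client 1's uplink compressor returns its input with probability $\omega$ and zero otherwise, independently in each round. This satisfies Assumption 3(3). All other links are exact.

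Call $F$ a *chain* if its coordinates can be ordered so that, for every $k\ge0$, $\nabla F(z)$ is supported on the first $k+1$ coordinates whenever $z$ is supported on the first $k$. A *run* is a maximal interval of coordinates with the same owner. In our instances the first run belongs to client 1.

**Lemma 5 (Progress).** *On a chain, with probability at least $\frac12$, the output after $T$ rounds is supported on runs of index at most $4\omega T+1$.*

*Proof.* We show that after $j$ successful uplinks, client 1 knows only coordinates in the first $2j+1$ runs, and everyone else knows only coordinates in the first $2j$ runs. This holds initially.

A gradient query can reach at most the first coordinate beyond the querying party's range. That coordinate has a different owner, so it is absent from the answer. Messages from parties other than client 1 preserve both ranges. A successful uplink preserves the claim with $j$ increased by one.

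The number of successes has mean at most $\omega T$, so Markov's inequality completes the proof. □

#### A.6.1 SC–SC

Put $\gamma=\delta/8$, $d=\lfloor4\omega T\rfloor+2$ and $\lambda^2=2\mu\Delta/\gamma^2$. Let $r\in(0,1)$ solve $r^{-1}-r=\mu/\gamma$, so that $r\ge e^{-4\mu/\delta}$. Define

$$\mathcal T_j(z)=\mu z_j+\gamma(z_{j+1}-z_{j-1}),\quad1\le j\le d,\qquad z_0:=\lambda,\quad z_{d+1}:=rz_d.$$

Odd coordinates are primal and belong to client 1. Even coordinates are dual and belong to the other party. The off-diagonal part is skew-symmetric and joins only coordinates of opposite parity. Thus $\mathcal T$ is the field of a quadratic $\mu$-SC–SC chain. Its smoothness is at most $\mu+3\gamma\le L$, and its coupling is at most $2\gamma\le\delta$.

The saddle point is $z_j^\star=\lambda r^j$, and $\mathrm{Gap}(0)\le\|\mathcal T(0)\|^2/(2\mu)=\Delta$. By Lemma 5, the output has $z_d=0$ with probability at least $\frac12$. Hence

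$$\epsilon\ge\frac\mu4\lambda^2r^{2d}\ge32e^{-16}\kappa^{-2}\Delta\,e^{-32\omega T\mu/\delta}.$$

For $\epsilon\le c_0\kappa^{-4}\Delta$, this gives $T\ge\frac\delta{64\mu\omega}\log(\Delta/\epsilon)$. In this range $\log(\kappa\Delta/\epsilon)\le2\log(\Delta/\epsilon)$, and $\chi\le2\delta/\mu$. This proves (i)–(ii). □

#### A.6.2 A nonconvex chain with replaceable links

Let $\psi(t)=0$ for $t\le0$, $\psi(t)=3t^2-2t^3$ on $[0,1]$, and $\psi(t)=1$ for $t\ge1$. Put

$$\varphi(t,s)=-\psi(t)(2+\arctan s)+\tfrac12\min\{s,0\}^2.$$

This function is $C_0$-smooth for a universal $C_0$. It satisfies $\varphi\ge-4$, $\partial_t\varphi\le0$ and $\partial_t\varphi(0,s)=\partial_s\varphi(0,0)=0$. Given $\rho>0$, set

$$\lambda=\frac{20\sqrt\epsilon}\rho,\qquad N=\Big\lfloor\frac{\rho\Delta}{1600\epsilon}\Big\rfloor,\qquad t_0=\lambda,$$

$$F_0(s,t)=\rho\lambda^2\sum_{i=1}^N\varphi(t_{i-1}/\lambda,s_i/\lambda),\qquad\phi(s,t)=F_0(s,t)+\frac\rho2\sum_{i=1}^N(s_i-t_i)^2.$$

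Then $F_0$ is $C_0\rho$-smooth, $F_0(0)\le0$, and $F_0\ge-4N\rho\lambda^2\ge-\Delta$. Both choices of $\rho$ below are $\Omega(\mu)$, so $\epsilon\le c_0\mu\Delta$ ensures $N\ge1$.

**Lemma 6.** *If $t_N=0$, then $\|\nabla\phi(s,t)\|^2\ge\rho^2\lambda^2/50=8\epsilon$.*

*Proof.* Rescale to $\rho=\lambda=1$. Let $i$ be the first index with $t_i<1$, so that $\psi(t_{i-1})=1$. If $s_i>2$, then $\partial_{t_i}\phi\le t_i-s_i<-1$. If $s_i\le2$, then

$$\partial_{s_i}\phi+\partial_{t_i}\phi\le-\frac1{1+s_i^2}+\min\{s_i,0\}\le-\frac15.$$

In either case the squared gradient norm is at least $1/50$. □

We now replace each term $\frac\rho2(s_i-t_i)^2$ by a link that crosses between the parties many times. The objective $F$ is $F_0$ plus the $N$ links, and client 1 owns all primal variables. In both constructions $y^\star(0)=0$, and each maximized link is nonnegative and vanishes at the origin. Hence $\mathcal W_0=\Delta_\Phi\le\Delta$.

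#### A.6.3 NC–SC, global-y

Take

$$\rho=\min\Big\{\frac L{4C_0},\frac{\delta^2}{64\mu}\Big\},\qquad n=\Big\lfloor\frac\delta{8\sqrt{\rho\mu}}\Big\rfloor\ge1,\qquad\gamma=n\sqrt{\rho\mu}\le\frac\delta8.$$

The link between $s$ and $t$ has new primal variables $x_1,\dots,x_{n-1}$ and server variables $y_1,\dots,y_n$. It equals

$$\gamma\sum_{j=1}^ny_j(x_{j-1}-x_j)-\frac\mu2\|y\|^2,\qquad x_0:=\frac s{\sqrt n},\quad x_n:=\frac t{\sqrt n}.$$

The coupling is at most $2\gamma\le\delta$, and the smoothness of $F$ is at most $C_0\rho+2\gamma+\mu\le L$. Order each link as $s,y_1,x_1,\dots,x_{n-1},y_n,t$. Then $F$ is a chain with $2nN+1$ runs, and $t_N$ lies in the last one.

The maximized link is $\frac{\rho n^2}2\sum_j(x_{j-1}-x_j)^2$. Extend a direction $(d_s,d_t)$ to the interior variables by

$$d_j=\frac{(1-j/n)d_s+(j/n)d_t}{\sqrt n}.$$

This at most doubles its squared norm. At any point, the derivative of the maximized link along the extended direction telescopes to $\rho(s-t)(d_s-d_t)$. Consequently $\|\nabla\Phi\|^2\ge\frac12\|\nabla\phi\|^2$ everywhere.

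If $4\omega T<2nN$, Lemmas 5 and 6 give $\mathbb E\|\nabla\Phi\|^2\ge2\epsilon$, a contradiction. Therefore

$$T\ge\frac{nN}{2\omega}=\Omega\Big(\frac{\delta\sqrt{\rho/\mu}\,\Delta}{\omega\epsilon}\Big)=\Omega\Big(\frac{\delta\min\{\chi,\sqrt\kappa\}\Delta}{\omega\epsilon}\Big).$$

This proves (iii). □

#### A.6.4 NC–SC, local-y

Put $\gamma=\delta/16$ and $n=2\lceil\sqrt{\delta/\mu}\rceil+1$. Let $A=\mu I+\gamma\mathcal L_n$, where $\mathcal L_n$ is the Laplacian of the path on $n$ vertices, and let $g=A^{-1}e_n$.

The first $n-1$ equations of $Ag=e_n$ show that $g_j$ is proportional to $\cosh((j-\frac12)\vartheta)$, where $2\gamma(\cosh\vartheta-1)=\mu$. Summing all the equations gives $\sum_jg_j=1/\mu$. Since $\vartheta\le\sqrt{\mu/\gamma}$, we have $(n-1)\vartheta\le16$. Hence

$$0<g_1\le g_j\le e^{16}g_1,\qquad1/g_1\le e^{16}n\mu\le5e^{16}L.$$

The link between $s$ and $t$ has dual variables $y\in\mathbb R^n$ and equals

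$$\sqrt{\rho/g_1}\,(sy_1-ty_n)-\frac12y^\top Ay-\frac\rho2\Big(\frac{g_n}{g_1}-1\Big)(s^2+t^2).$$

By reflection symmetry, $(A^{-1})_{11}=(A^{-1})_{nn}=g_n$ and $(A^{-1})_{1n}=g_1$. The maximized link is therefore exactly $\frac\rho2(s-t)^2$, so $\Phi=\phi$.

Give the odd-indexed $y_j$ to client 1 and the even-indexed ones to client 2. Because $n$ is odd, only the Laplacian edges join the two clients, so the coupling is at most $2\gamma\le\delta$. The smoothness of $F$ is at most

$$(C_0+e^{16})\rho+\sqrt{5e^{16}L\rho}+\mu+4\gamma.$$

Since $\mu+4\gamma\le3L/4$, this is at most $L$ when $\rho$ is a sufficiently small universal multiple of $L$.

Order each link as $s,y_1,\dots,y_n,t$. Then $F$ is a chain with $(n-1)N+1$ runs, and $t_N$ lies in the last one. Lemmas 5 and 6 force

$$T\ge\frac{(n-1)N}{4\omega}=\Omega\Big(\frac{L\sqrt\chi\,\Delta}{\omega\epsilon}\Big).$$

This proves (iv) and completes the proof of Theorem 2. □
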